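# On the Capacity Region of the Poisson Multiple Access Channel with a Free-Running Dead-Time Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $M$-user continuous-time Poisson multiple access channel (MAC) with peak constraints, no bandwidth limit and no feedback. The receiver is a free-running, non-paralyzable photon counter. Its dead times are i.i.d. with mean $\tau$, and its counts and recoveries are observed. We first determine the capacity region in single-letter form whenever the dead time has a decreasing failure rate, the exponential law included. The result holds for all $M$, peak powers, background levels and $\tau$, and memoryless on-off keying with time sharing is optimal. We then show that the formula fails for a constant dead time. For every $\tau>0$, the sum-rate capacity is strictly larger whenever the best memoryless scheme activates two or more users, as it does when the two largest peak powers are equal. For such powers and gamma or Weibull dead times, the formula is exact if and only if the shape parameter is at most one. For every dead-time law, it is correct within a factor $(1-\beta^2)^{-2}$, provided that $\beta$, the product of $\tau$ and the total peak intensity, is less than one. Finally, we determine the capacity region of a gated receiver that time-stamps the first photon in each gate.

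## I. Introduction

Weak optical links, such as ultraviolet scattering links, are received by counting photons with a photomultiplier tube or a single-photon avalanche diode. After each count, the device is blind for an interval called the dead time. When several users share the detector, a photon from any one of them blinds it for all.

For an ideal counter, the single-user capacity was found by Kabanov [1], Davis [2] and Wyner [3]. Lapidoth and Shamai [4] computed the two-user capacity region and studied the throughput of many symmetric users. The two-user asymmetric sum rate is treated in [5]. In all these settings, rapid memoryless on-off keying (OOK) is optimal.

Much less is known with dead time. Its effect on counting statistics and on estimation has been analyzed in detail [6], [7]. Jiang, Gong, Wang and Xu obtained the single-user capacity [8] and, for small enough dead time, the two-user sum-rate capacity [9] of a receiver that takes at most one binary sample per dead time. That restriction makes the channel memoryless, but it discards the photon arrival times.

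An unsampled detector has memory driven by the inputs, and for such MACs the general theory gives multi-letter expressions [10]. The closest exact result is for one user. Thomas and Eckford [11] showed that i.i.d. inputs achieve the capacity of a ligand receptor, which is a discrete-time counter with geometric dead time; see [12] for related channels. The multi-user treatment of such receptors in [13] uses a memoryless binomial model. The single-user argument does not extend to a MAC, because independent users need not remain independent once we condition on the detector being live.

This paper determines the capacity region of the unsampled channel for any number of users when the dead time has a decreasing failure rate (DFR). The converse realizes all dead periods on one probability space so that they are nested. Given this auxiliary randomness, the detector is live exactly when a certain set of times contains no photon, and conditioning on such an event preserves independence. Monotone couplings of DFR renewal processes go back to Brown [14], and the Poisson embedding of failure rates that we use is taken from Lindvall [15]. The same region is achievable under every dead-time law with the same mean. The exponential law is therefore least favorable, as it is for the queue of Anantharam and Verdú [16].

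We then show that an assumption on the law is necessary. With one user, only the mean dead time matters. With two active users, a constant dead time allows a sum rate strictly above the single-letter formula. The users repeat a short pulse just over one dead time later, and one of them reverses its sign. The reversal is reminiscent of Ozarow's feedback scheme [17], but no feedback is used. We do not determine the exact region for a free-running detector with constant dead time. We determine it to first order in $\tau$, and we solve the gated detector exactly.

Section II gives the model. Section III derives the capacity region for DFR dead times, Section IV treats constant and other regular dead times, and Section V treats the gated receiver. Section VI gives closed-form examples and Section VII concludes. Proofs are in Appendix A and auxiliary lemmas are in Appendix B.

## II. System Model

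Write $[j]=\{1,\dots,j\}$. For $U\subseteq[M]$, let $X_U=(X_m)_{m\in U}$ and $R_U=\sum_{m\in U}R_m$. Let
$$\phi(x)=x\ln x,\qquad d(x\|y)=x\ln(x/y)-x+y,$$
with $\phi(0)=0$ and $d(0\|y)=y$.

User $m$ maps a uniform message $W_m$ to a measurable waveform $X_m:[0,T]\to[0,A_m]$, where $A_m>0$. The messages are independent. A user with several transmitters is covered by adding their peak powers. Photons arrive as a Poisson process of intensity
$$\Lambda(t)=\Lambda_0+\sum_{m}X_m(t)\ \le\ \bar\Lambda:=\Lambda_0+\sum_mA_m,$$
where $\Lambda_0\ge0$ is the background intensity.

The detector is live at time $0$. A photon that finds it live produces a *count* and starts a dead period, which ends with a *recovery*. Photons arriving in a dead period have no effect. The lengths of the dead periods are i.i.d. and independent of the messages and arrivals. Their distribution function $F$ has $F(0)=0$ and finite mean $\tau$, and we put $\bar F=1-F$.

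Let $S_t$ be the right-continuous indicator that the detector is live. The receiver observes the record $Z^T$ of counts and recoveries in $[0,T]$. For a constant dead time, the counts determine the recoveries. The capacity region $\mathcal C_F$, in nats per unit time, is the closure of the set of rates achievable with vanishing average error probability.

For fixed waveforms, the likelihood of a record with counts at times $t_i$ is
$$\prod_i\Lambda(t_i)\,\exp\Big(-\int_0^TS_t\Lambda(t)\,dt\Big) \tag{1}$$
times a factor that does not depend on the waveforms.

Revealing the whole sequence of dead times to the receiver does not change its information about the inputs. Given that sequence, the counts have intensity $S_{t-}\Lambda(t)$, and $S_{t-}$ is a function of earlier counts. The classical information formula for Poisson channels with feedback [1], [2] therefore applies. If finite-valued variables $(\Theta,\Theta')$ determine $\Lambda$, and $\hat\Lambda(t)=\mathbb E[\Lambda(t)\mid\Theta',Z^{t-}]$, then
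$$
\begin{aligned}
I(\Theta;Z^T\mid\Theta')&=\mathbb E\int_0^TS_t\big[\phi(\Lambda(t))-\phi(\hat\Lambda(t))\big]dt\\
&=\mathbb E\int_0^TS_t\,d(\Lambda(t)\|\hat\Lambda(t))\,dt\ \le\ \mathbb E\int_0^TS_t\,d(\Lambda(t)\|q_t)\,dt .
\end{aligned}\tag{2}
$$
Here $q_t\ge 0$ is any function of $(\Theta',Z^{t-})$, and the inequality holds because the conditional mean minimizes the expected value of $d$. Throughout, we write
$$s(t)=\mathbb E S_t,\qquad n(t)=\mathbb E[S_t\Lambda(t)]$$
for the live probability and the mean count rate.

## III. Capacity Region for Dead Time with Decreasing Failure Rate

### A. Achievable Region

For duty cycles $\mu\in[0,1]^M$, let $X_m\in\{0,A_m\}$ be independent with $\mathbb P(X_m=A_m)=\mu_m$, and let $\Lambda=\Lambda_0+\sum_mX_m$. Define
$$\lambda(\mu)=\mathbb E\Lambda,\qquad I_U(\mu)=\mathbb E\,\phi(\Lambda)-\mathbb E\,\phi\big(\mathbb E[\Lambda\mid X_{U^c}]\big),$$
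and write $I(\mu)=I_{[M]}(\mu)$. These are the information rates of the ideal Poisson MAC [4]. Let
$$\mathcal R_\tau=\operatorname{conv}\bigcup_{\mu\in[0,1]^M}\Big\{R\ge0:\ R_U\le\frac{I_U(\mu)}{1+\tau\lambda(\mu)}\ \text{ for all }U\subseteq[M]\Big\}. \tag{3}$$

For weights $w\ge0$, relabel the users so that $w_1\ge\dots\ge w_M\ge w_{M+1}:=0$, and put
$$J_w(\mu)=\sum_{j=1}^M(w_j-w_{j+1})I_{[j]}(\mu),\qquad c_w=\max_\mu\frac{J_w(\mu)}{1+\tau\lambda(\mu)}.$$
Lemma 4 shows that
$$\mathcal R_\tau=\{R\ge0:\ w\cdot R\le c_w\text{ for all }w\ge0\}. \tag{4}$$

**Theorem 1.** For every $F$ with mean $\tau$, we have $\mathcal R_\tau\subseteq\mathcal C_F$. These rates are approached by memoryless OOK with time sharing as the slot length tends to zero. If $M=1$, then $\mathcal C_F=\mathcal R_\tau$.

*Proof:* See Appendix A-A.

### B. Converse by Nested Dead Periods

The law $F$ is DFR if $\bar F(x)=\exp(-\int_0^xr(v)\,dv)$ for a nonincreasing function $r$ on $(0,\infty)$. Examples are exponential laws, their mixtures, and the gamma and Weibull laws with shape parameter at most one.

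**Lemma 1.** Let $F$ be DFR. The channel can be realized using a random element $\omega$, independent of the messages and arrivals, such that each recovery time is a function of $\omega$ and of the preceding count time, and
$$\mathbb P(S_t=1\mid X_{[M]},\omega)=\exp\Big(-\int_{B_t(\omega)}\Lambda(v)\,dv\Big) \tag{5}$$
for sets $B_t(\omega)\subseteq[0,t]$ that do not depend on the waveforms.

*Proof:* See Appendix A-B.

The right side of (5) is a product over the users. They therefore remain independent given $\omega$ and $S_t=1$, which leads to the main result.

**Theorem 2.** If $F$ is DFR with mean $\tau$, then $\mathcal C_F=\mathcal R_\tau$ for all $M$, $A_1,\dots,A_M$ and $\Lambda_0$.

*Proof:* See Appendix A-C.

By Theorems 1 and 2, the DFR laws have the smallest capacity region among all dead-time laws with a given mean.

### C. Asymptotic Capacity for Arbitrary Dead Time

**Theorem 3.** For every $F$ with mean $\tau$ such that $\beta:=\tau\bar\Lambda<1$,
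$$\mathcal R_\tau\subseteq\mathcal C_F\subseteq(1-\beta^2)^{-2}\,\mathcal R_\tau .$$

*Proof:* See Appendix A-D.

Thus (3) gives the whole capacity region up to a relative error $O(\tau^2)$ as $\tau\to0$, uniformly over the dead-time law.

## IV. Sum-Rate Capacity for Constant and Other Regular Dead Times

### A. Memoryless or Correlated Signaling?

The largest sum rate in $\mathcal R_\tau$ is
$$C^*=\max_\mu\frac{I(\mu)}{1+\tau\lambda(\mu)}>0.$$
Fix a maximizer $\mu^*$ and put $\lambda^*=\lambda(\mu^*)>0$. Call user $m$ *active* if $\mu_m^*>0$.

Suppose the detector is driven by a constant intensity $\lambda$. Let $p_1(u)$ be the probability that it is live at time $u$ if it is live at time $0$. Let $p_0(u)$ be the same probability if a dead period starts at time $0$. Put $\rho_\lambda=p_1-p_0$. A negative value of $\rho_\lambda(u)$ means that a count now makes the detector *more* likely to be live after a delay $u$.

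**Theorem 4.** Assume that $F(x)=o(x)$ as $x\downarrow0$, that at least two users are active, and that $\rho_{\lambda^*}$ takes a negative value. Then the sum-rate capacity is strictly larger than $C^*$.

*Proof:* See Appendix A-G.

The mechanism is as follows. Two users shift their duty cycles by independent random signs during a short pulse. They repeat the pulse after a delay $u$ with $\rho_{\lambda^*}(u)<0$, and user 2 reverses its sign. If the signs cancel in the first pulse, they reinforce each other in the second, which then carries more information. By Jensen's inequality, cancellation also makes a count in the first pulse slightly more likely. The detector is therefore live more often for the more informative version of the second pulse.

### B. Threshold at the Exponential Law

The next two lemmas verify the hypotheses of Theorem 4.

**Lemma 2.** Every maximizer has $\mu_m^*<1$ for all $m$. If $M\ge2$ and the two largest peak powers are equal, at least two users are active.

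*Proof:* See Appendix A-E.

**Lemma 3.** The function $\rho_\lambda$ takes a negative value in each of the following cases:

(a) for every $\lambda>0$, if the dead time is bounded, or is gamma or Weibull with shape parameter $k>1$;

(b) for all sufficiently large $\lambda$, if $F(x)=o(x)$ as $x\downarrow 0$.

*Proof:* See Appendix A-F.

Gamma and Weibull laws have $F(x)=O(x^k)$, and $\lambda^*\ge\Lambda_0$. Theorems 2 and 4 therefore give the following.

**Corollary 1.** Let $M\ge2$, and let the two largest peak powers be equal.

(a) For every $\tau>0$ and $\Lambda_0\ge0$, the constant dead time $\tau$ gives a strictly larger sum-rate capacity than the exponential dead time of mean $\tau$.

(b) For a gamma or Weibull dead time with shape parameter $k$, we have $\mathcal C_F=\mathcal R_\tau$ if and only if $k\le1$.

(c) If $F(x)=o(x)$ as $x\downarrow0$, then $\mathcal C_F\ne\mathcal R_\tau$ for all sufficiently large $\Lambda_0$.

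## V. Capacity Region for a Gated Receiver

A gated detector is armed at each multiple of $T_s$ for a duration $T_g\le T_s$. It reports the arrival time of the first photon in each gate, or that there was none. This models any device whose dead time is at most $T_s-T_g$. Setting $T_g=\tau$ and discarding the time stamps gives the channel of [9].

**Theorem 5.** For $w\ge0$, let $V_w$ solve
$$V_w'(t)=\max_{\mu\in[0,1]^M}\big[J_w(\mu)-\lambda(\mu)V_w(t)\big],\qquad V_w(0)=0. \tag{6}$$
For all $M$, peak powers and $\Lambda_0$, the capacity region of the gated receiver is
$$\{R\ge0:\ w\cdot R\le V_w(T_g)/T_s\ \text{ for all }w\ge0\}.$$

*Proof:* See Appendix A-H.

## VI. Closed-Form Examples

Take one user with peak power $A$, and let $\Lambda_0=0$. Then $I(\mu)=-A\mu\ln\mu$, and $\max_\mu[I(\mu)-vA\mu]=Ae^{-1-v}$ for $v\ge0$.

By Theorem 1, the free-running capacity satisfies $C=Ae^{-1-\tau C}$. Equation (6) with unit weight becomes $V'=Ae^{-1-V}$. Hence
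$$C_{\text{free-running}}=\frac1\tau\,\mathrm W\Big(\frac{A\tau}{e}\Big),\qquad C_{\text{gated}}=\frac1{T_s}\ln\Big(1+\frac{AT_g}{e}\Big),$$
where $\mathrm W$ is the Lambert function. Both are unbounded in $A$. By comparison, the sampled receiver of [8], [9] carries at most $(\ln2)/\tau$ for any number of users.

## VII. Conclusion

We have determined the capacity region of the $M$-user Poisson MAC for a free-running detector with DFR dead time, and for a gated detector. In both cases, conditioning on the detector being live, together with side information independent of the inputs, leaves the users independent. With a constant dead time, two active users can correlate their signals through the detector and exceed the single-letter sum rate. The gain proved here comes from a small perturbation and has not been optimized. Its exact size, and with it the capacity region for a free-running detector with constant dead time, remains open.

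## Appendix A: Proofs of the Main Results

### A. Proof of Theorem 1

**Achievability.** Let $R\in\mathcal R_\tau$. There are finitely many vectors $\mu^j$ and positive weights $\pi_j$ summing to one such that
$$R_U\le\sum_j\pi_j\frac{I_U(\mu^j)}{1+\tau\lambda(\mu^j)}\quad\text{for all }U. \tag{7}$$
Divide each period of length $T_0$ into segments $K_j$ of lengths $\pi_jT_0$. On $K_j$, use OOK with duty cycles $\mu^j$ and slot length $\delta$.

By Lemmas 6 and 7, each period contributes $\sum_jI_U(\mu^j)\int_{K_j}s\,dt+o(1)$ to $I(X_U;Z\mid X_{U^c})$, and
$$\int_{K_j}(s+\tau n)\,dt=(1+\tau\lambda(\mu^j))\int_{K_j}s\,dt+o(1).$$
Both errors vanish as $\delta\to0$, uniformly over the periods. By Lemma 5(b), the left side equals $\pi_jT_0+o(T_0)$, uniformly over $\delta$ and the periods. Let $\delta\to0$ and then $T_0\to\infty$. The information rates of Lemma 6 tend to the right side of (7), so $R\in\mathcal C_F$.

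**Converse for $M=1$.** Put $A_1\mu(t)=\mathbb E[X_1(t)\mid S_t=1]$, so that $n(t)=s(t)\lambda(\mu(t))$. Apply (2) with $q_t=\lambda(\mu(t))$, then Lemma 4(a) and Lemma 5(b):
$$I(W_1;Z^T)\le\int_0^Ts(t)I(\mu(t))\,dt\le C^*\int_0^T(s+\tau n)\,dt=C^*T+o(T).$$
Fano's inequality completes the proof. ∎

### B. Proof of Lemma 1

Let $\omega$ be a unit-rate Poisson point process on $(0,\infty)^2$. For $v\ge0$, define
$$e(v)=\inf\{t>v:\ (t,z)\in\omega\text{ for some }z\le r(t-v)\}.$$
For fixed $v$, we have $\mathbb P(e(v)-v>x)=\exp(-\int_0^xr)=\bar F(x)$, and the infimum is almost surely attained. Since the arrivals are independent of $\omega$, it is almost surely attained for every arrival time $v$.

Let a count at time $v$ keep the detector dead on $[v,e(v))$. Given the arrivals, each count time is a stopping time for $\omega$, revealed in the order of its first coordinate. The time $e(v)$ depends only on the points after $v$. By the strong Markov property, the successive dead times are i.i.d. with law $F$ and independent of the arrivals. This construction therefore realizes the channel.

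The dead periods are nested:
$$v<v'<e(v)\ \Longrightarrow\ e(v')\le e(v). \tag{8}$$
Indeed, the point $(e(v),z)$ that ends the first period satisfies $z\le r(e(v)-v)\le r(e(v)-v')$.

Put $B_t=\{v\in[0,t]:e(v)>t\}$. If the detector is dead at $t$, the count responsible lies in $B_t$. Conversely, suppose that a photon arrives at some $v'\in B_t$. If it is counted, the detector is dead at $t$. If it is lost, it lies in the dead period of an earlier count $v$. Then (8) gives $e(v)\ge e(v')>t$, and the detector is again dead at $t$.

Hence $S_t=1$ exactly when $B_t$ contains no arrival, which proves (5). ∎

### C. Proof of Theorem 2

Fix a code and use the realization of Lemma 1. Given $\omega$, the counts have intensity $S_{t-}\Lambda(t)$, with $S_{t-}$ a function of earlier counts. Thus (2) holds conditionally on $\omega$.

Let $s(t,\omega)=\mathbb P(S_t=1\mid\omega)$. By (5), the law of the messages given $\omega$ and $S_t=1$ has density proportional to
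$$\prod_m\exp\Big(-\int_{B_t(\omega)}X_m(v)\,dv\Big)$$
with respect to their prior. The users are therefore independent under this law. Let $A_m\mu_m(t,\omega)$ be the mean of $X_m(t)$ under it, and choose
$$q_t=\Lambda_0+\sum_{m\notin U}X_m(t)+\sum_{m\in U}A_m\mu_m(t,\omega). \tag{9}$$
Under the same law, $q_t$ is the conditional mean of $\Lambda(t)$ given $X_{U^c}(t)$. Hence $d(\Lambda(t)\|q_t)$ and $\phi(\Lambda(t))-\phi(q_t)$ have equal means. Since $\omega$ is independent of the messages, (2) and Lemma 4(a) give
$$I(W_U;Z^T\mid W_{U^c})\le I(W_U;Z^T\mid W_{U^c},\omega)\le\mathbb E\int_0^Ts(t,\omega)\,I_U(\mu(t,\omega))\,dt. \tag{10}$$

The vector $\mu(t,\omega)$ does not depend on $U$, and $\mathbb E[s(t,\omega)\lambda(\mu(t,\omega))]=n(t)$. Apply Fano's inequality to each set $U=[j]$, multiply by $w_j-w_{j+1}$, and add. For achievable $R$, this yields
$$T\,w\cdot R-o(T)\le\mathbb E\int_0^Ts(t,\omega)J_w(\mu(t,\omega))\,dt\le c_w\int_0^T(s+\tau n)\,dt .$$
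By Lemma 5(b), the last integral is $T+o(T)$. So $w\cdot R\le c_w$ for all $w\ge0$, and $R\in\mathcal R_\tau$ by (4). ∎

### D. Proof of Theorem 3

Fix a code. Let
$$\sigma_t=\mathbb P(S_t=1\mid X_{[M]}),\qquad b_t=\int_0^t\bar F(t-v)\Lambda(v)\,dv\le\beta .$$
Lemma 5(a), applied to fixed waveforms, gives $1-\sigma_t=\int_0^t\bar F(t-v)\Lambda(v)\sigma_v\,dv$. Hence $\sigma_t\ge1-b_t\ge1-\beta$. Substituting this bound back gives $\sigma_t\le1-(1-\beta)b_t$. Since $(1-b)e^b\ge1-b^2$ on $[0,1]$ and $1-x\le e^{-x}$, we obtain
$$(1-\beta^2)e^{-b_t}\le\sigma_t\le e^{\beta^2}e^{-b_t}. \tag{11}$$

Weight the law of the messages by $e^{-b_t}/\tilde s(t)$, where $\tilde s(t)=\mathbb Ee^{-b_t}$. The users remain independent. Let $A_m\mu_m(t)$ be the weighted mean of $X_m(t)$, and define $q_t$ as in (9). Because $d\ge0$, inequality (11) and Lemma 4(a) give
$$\mathbb E[S_t\,d(\Lambda(t)\|q_t)]\le e^{\beta^2}\tilde s(t)I_U(\mu(t)),\qquad \tilde s(t)\big(1+\tau\lambda(\mu(t))\big)\le\frac{s(t)+\tau n(t)}{1-\beta^2}.$$
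The last paragraph of Appendix A-C now yields $w\cdot R\le e^{\beta^2}(1-\beta^2)^{-1}c_w\le(1-\beta^2)^{-2}c_w$. ∎

### E. Proof of Lemma 2

Suppose $\mu_m^*=1$. Changing it to $0$ removes a constant from the intensity. This does not decrease $I>0$, because the function $g$ in the proof of Lemma 4 is nonincreasing. It strictly decreases $\lambda$, which contradicts optimality.

Define the strictly convex function $\gamma(x)=d(\Lambda_0+x\|\lambda^*)-C^*(1+\tau(\Lambda_0+x))$. For OOK inputs with duty cycles $\mu$, put
$$G(\mu):=\mathbb E\,\gamma\Big(\sum_mX_m\Big)=I(\mu)+d(\lambda(\mu)\|\lambda^*)-C^*(1+\tau\lambda(\mu)). \tag{12}$$
The function $G$ is affine in each coordinate and vanishes at $\mu^*$. Moreover, $G(\mu)\le d(\lambda(\mu)\|\lambda^*)=O(|\mu-\mu^*|^2)$. Therefore
$$\partial_mG(\mu^*)=0\ \text{ for active }m,\qquad\partial_mG(\mu^*)\le0\ \text{ for all other }m. \tag{13}$$

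Suppose that only user $i$ is active. Then $G(\mu^*)=0$ and (13) give $\gamma(0)=\gamma(A_i)=0$. If the two largest peak powers are equal, some $j\ne i$ has $A_j\ge A_i$. Strict convexity gives $\gamma(A_j)\ge0$ and $\gamma(A_i+A_j)>0$. Hence $\partial_jG(\mu^*)=\mathbb E\gamma(X_i+A_j)>0$, contrary to (13). ∎

### F. Proof of Lemma 3

The argument for Lemma 5(a) gives
$$1-p_1=\lambda\,\bar F*p_1,\qquad1-p_0=\bar F+\lambda\,\bar F*p_0, \tag{14}$$
where $*$ is convolution on $[0,\infty)$. Thus $\rho_\lambda=\bar F-\lambda\bar F*\rho_\lambda$, and $\rho_\lambda(0+)=1$.

Suppose that $\rho_\lambda\ge0$ everywhere. Then $0\le\rho_\lambda\le\bar F$. At every real $z$ where $\Phi(z)=\int_0^\infty e^{-zx}\bar F(x)\,dx$ is finite,
$$\hat\rho(z):=\int_0^\infty e^{-zx}\rho_\lambda(x)\,dx=\frac{\Phi(z)}{1+\lambda\Phi(z)}<\frac1\lambda .$$

(a) For a bounded dead time, or a Weibull law with $k>1$, $\Phi$ is finite on the whole real line. But $\hat\rho(z)\to\infty$ as $z\to-\infty$, a contradiction.

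For a gamma law, rescale time so that $\Phi(z)=(1-(1+z)^{-k})/z$ for $z>-1$. If $k>1$, then as $z\downarrow-1$,
$$-\hat\rho'(z)=\frac{-\Phi'(z)}{(1+\lambda\Phi(z))^2}\sim\frac{k(1+z)^{k-1}}{\lambda^2}\to0 .$$
This is impossible, since $-\hat\rho'(z)\ge\int_0^\infty x\rho_\lambda(x)\,dx>0$ for $-1<z<0$.

(b) For $z>0$, let $\psi=1/\Phi$ and $f(z)=\int e^{-zx}F(dx)$. Then $\psi(z)-z=zf(z)/(1-f(z))>0$. Since $F(x)=o(x)$, we have $zf(z)=z^2\int_0^\infty e^{-zx}F(x)\,dx\to0$ as $z\to\infty$. A positive function on $(0,\infty)$ that tends to zero is not concave, so $\psi''(z_0)>0$ for some $z_0$.

If $\rho_\lambda\ge0$, then $\hat\rho=1/(\lambda+\psi)$ is convex. This requires $(\lambda+\psi(z_0))\psi''(z_0)\le2\psi'(z_0)^2$, which fails for all large $\lambda$. ∎

### G. Proof of Theorem 4

Let users 1 and 2 be active, and keep the other duty cycles at $\mu^*$. Write $x_m=A_m(\mu_m-\mu_m^*)$ for $m=1,2$. Since $G$ is affine in each coordinate, (13) gives the exact identity
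$$G(\mu)=\kappa\,x_1x_2 . \tag{15}$$
Here $\kappa>0$, because $A_1A_2\kappa$ is an average of second differences of the strictly convex function $\gamma$.

By (14), $p_1$ is continuous, while $p_0$ is right-continuous and is continuous wherever $F$ is. We can therefore fix a continuity point $u>0$ of $F$ with $\rho:=\rho_{\lambda^*}(u)<0$. By Lemma 2, we can also fix $\epsilon>0$ such that $|x_1|,|x_2|\le2\epsilon$ gives valid duty cycles.

**Step 1: The signals.** Let $0<\ell<u$. A period of length $T_0=u+\ell$ contains the two pulses $[0,\ell)$ and $[u,u+\ell)$. In each period, users 1 and 2 draw fresh, independent, fair signs $\xi$ and $\eta$. Outside the pulses, $x_1=x_2=0$. At local time $\theta\in[0,\ell)$ within a pulse,
$$x_1=\epsilon\xi+h(\theta),\qquad x_2=\epsilon\zeta+h(\theta),\qquad h(\theta)=\epsilon\tanh(\epsilon\theta),$$
where $\zeta=\eta$ in the first pulse and $\zeta=-\eta$ in the second. Given the signs, all users send OOK with slot length $\delta$ and the resulting duty cycles $\mu(t)$.

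Let $a$ be the residual dead time at the start of a period, with $a=0$ if the detector is live. It is independent of the inputs of that period. By Lemma 5(c) and (d), for every period, $\ell$ and $\delta$,
$$\mathbb P(a=0)\ge s_0,\qquad\mathbb P(a\in K)\le\bar\Lambda|K|\ \text{ for all intervals }K\subset(0,\infty). \tag{16}$$

For one period with $a$ fixed, $I(X;Z)=I(\xi,\eta;Z)+I(X;Z\mid\xi,\eta)$. Apply Lemma 7 for each of the four values of $(\xi,\eta)$. The first term is uniformly continuous in total variation, since $(\xi,\eta)$ is finite-valued. Using (2) for its limit, we obtain, as $\delta\to0$ and uniformly in $a$,
$$I(X;Z)\to\mathbb E\int_0^{T_0}S_t\big[d(\lambda_t\|\hat\lambda_t)+I(\mu(t))\big]dt .$$
The right side refers to the *smooth model*, in which the intensity is $\lambda_t=\lambda(\mu(t))$, and $\hat\lambda_t=\mathbb E[\lambda_t\mid Z^{t-}]$.

Inside this expectation, $d(\lambda_t\|\hat\lambda_t)$ may be replaced by $d(\lambda_t\|\lambda^*)-d(\hat\lambda_t\|\lambda^*)$. By (12), (15) and Lemma 7(b),
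$$I(X;Z)-C^*\int_0^{T_0}(s+\tau n)\,dt\ \to\ \mathbb E\int_0^{T_0}S_t\big[\kappa x_1x_2-d(\hat\lambda_t\|\lambda^*)\big]dt, \tag{17}$$
again uniformly in $a$. Let $\Gamma$ be the right side of (17), averaged over $a$. We will show that, as $\ell\to0$,
$$\Gamma=-\kappa\epsilon^4\rho\;\mathbb P(a=0)\,\ell^3+o(\ell^3). \tag{18}$$
Steps 2 and 3 take place in the smooth model. Their error terms are uniform over all laws of $a$ that satisfy (16).

**Step 2: The contribution of a pulse.** The integrand in (17) is bounded, and it vanishes outside the pulses. Within a pulse, put $y=\epsilon(\xi+\zeta)\in\{0,\pm2\epsilon\}$. Then
$$\lambda_t=\lambda^*+y+2h,\qquad x_1x_2=h^2+hy+y^2/2-\epsilon^2,$$
so only the law of $y$ matters. Given the record before the pulse, this law is
$$\mathbb P(y=0)=\frac{1+\alpha}2,\qquad\mathbb P(y=2\epsilon)=\mathbb P(y=-2\epsilon)=\frac{1-\alpha}4 .$$
For the first pulse, $\alpha=0$. For the second, $\alpha=\mathbb E[\xi\eta\mid Z^u]$. The two nonzero values remain equally likely in the second pulse because they occur when $\xi\eta=-1$, and in that case the first pulse reveals nothing about $\xi$.

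We may therefore compute with $\mathbb E_\alpha[\,\cdot\,]=\mathbb E_0[(1-\alpha\xi\zeta)\,\cdot\,]$, where $\xi$ and $\zeta$ are independent fair signs under $\mathbb E_0$.

Let $\theta_0$ be the residual dead time at the start of the pulse. Given the earlier record, it is independent of the signs. By (16) and Lemma 5(c), $\mathbb P(0<\theta_0<\ell)=O(\ell)$.

If the detector is live at local time $\theta$, there are two possibilities. The first is that a count and its recovery have both occurred within the pulse. This has probability at most $\bar\Lambda\ell F(\ell)=o(\ell^2)$, so it contributes $o(\ell^3)$ to $\Gamma$.

The second is that $\theta\ge\theta_0$ and no photon has arrived in $[\theta_0,\theta]$. Given the signs and $\theta_0$, this has probability $L=\exp(-\int_{\theta_0}^\theta\lambda_t\,dt)=1+O(\ell)$, with the integral taken in local time. Given the earlier record and $\theta_0$, its contribution to the integrand is
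$$\Psi=\kappa\,\mathbb E_\alpha[Lx_1x_2]-\mathbb E_\alpha[L]\,d(\hat\lambda\|\lambda^*),\qquad\hat\lambda-\lambda^*=\frac{\mathbb E_\alpha[L(x_1+x_2)]}{\mathbb E_\alpha L}.$$

Since $L$ is a function of $\xi$ times a function of $\zeta$,
$$\mathbb E_0[Lx_1x_2]=\bar x^2\,\mathbb E_0L,\qquad\mathbb E_0[L(x_1+x_2)]=2\bar x\,\mathbb E_0L,\qquad\bar x=h(\theta)-h(\theta-\theta_0).$$
The choice of $h$ makes $\bar x=0$ when $\theta_0=0$. Otherwise $\bar x=O(\ell)$. Also, since $h=O(\ell)$,
$$\mathbb E_0[\xi\zeta Lx_1x_2]=\epsilon^2+O(\ell),\qquad\mathbb E_0[\xi\zeta L(x_1+x_2)]=O(\ell).$$
Using $0\le d(\hat\lambda\|\lambda^*)\le(\hat\lambda-\lambda^*)^2/\lambda^*$, we conclude that
$$\Psi=-\kappa\epsilon^2\alpha+O(\ell|\alpha|)+O(\ell^2)\,\mathbf 1\{\theta_0>0\}.$$

Integrate over $\theta\in[\theta_0,\ell)$ and take expectations. The last term gives $O(\ell^4)$, so the first pulse contributes $o(\ell^3)$ in total. Adding the second pulse gives
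$$\Gamma=-\kappa\epsilon^2\ell\;\mathbb E[\alpha H]+O(\ell^2\,\mathbb E|\alpha|)+o(\ell^3),\qquad H=(1-\theta_0/\ell)^+, \tag{19}$$
where, from now on, $\alpha$ and $\theta_0$ refer to the second pulse.

**Step 3: The bias left by the first pulse.** Let $\mathbb P_\pm$ be the law of $(a,Z^u,\theta_0)$ given $\xi\eta=\pm1$, and let $\nu=(\mathbb P_+-\mathbb P_-)/2$. Then $\alpha=d\nu/d\mathbb P$. Hence $\mathbb E[\alpha H]=\int H\,d\nu$, and $\mathbb E|\alpha|$ is the total variation norm of $\nu$.

On $\{a\ge\ell\}$, the first pulse is unseen and $\nu$ vanishes. On $\{a<\ell\}$, let $\vartheta$ be the time of the first count in the first pulse, with $\vartheta=\infty$ if there is none.

Replace the intensity by $\lambda^*$ between times $\min(\vartheta,\ell)$ and $u$. This matters only if a count and its recovery both fall in the first pulse, so it changes $\nu$ by $o(\ell^2)$ in norm. After the replacement, the conditional law of $(Z^u,\theta_0)$ given $(a,\vartheta)$ does not depend on $\xi\eta$. It remains to compare the two laws of $\vartheta$.

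If $0<a<\ell$, both laws have density $\lambda^*+O(\ell)$ on $(a,\ell)$, because $y$ has mean zero under each. They therefore differ by $O(\ell^2)$ in norm. By (16), this case contributes $O(\ell^3)$.

If $a=0$, then for $\theta\le\ell$,
$$
\begin{aligned}
\Delta(\theta)&:=\tfrac12\big[\mathbb P_+(\vartheta>\theta\mid a=0)-\mathbb P_-(\vartheta>\theta\mid a=0)\big]\\
&=e^{-\lambda^*\theta}\,\frac{\cosh(2\epsilon\theta)-1}{2\cosh^2(\epsilon\theta)}=e^{-\lambda^*\theta}\tanh^2(\epsilon\theta).
\end{aligned}
$$
For small $\ell$, this function increases on $[0,\ell]$, and $\Delta(\ell)=\epsilon^2\ell^2+O(\ell^3)$. The half-difference of the two laws thus consists of an atom of mass $\Delta(\ell)$ at $\vartheta=\infty$ and a negative measure of total mass $-\Delta(\ell)$ on $[0,\ell)$. Together with the previous cases, this gives $\mathbb E|\alpha|=O(\ell^2)$.

We have $H=S_u$ unless a recovery falls in $(u,u+\ell)$. Given $a=0$ and $\vartheta$, the probability of such a recovery is at most $F(u+\ell)-F(u-\ell)+\bar\Lambda\ell$, which tends to zero. The conditional mean of $S_u$ is $p_1(u-\ell)$ if $\vartheta=\infty$, and $p_0(u-\vartheta)$ otherwise. By continuity at $u$,
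$$\mathbb E[\alpha H]=\mathbb P(a=0)\,\epsilon^2\ell^2\big(p_1(u)-p_0(u)\big)+o(\ell^2).$$
Substituting into (19) proves (18).

**Step 4: The rate.** Since $\rho<0$, (16) and (18) let us fix $\ell$ and $c>0$ such that $\Gamma\ge2c$ for every law of $a$ satisfying (16). Next fix $\delta$ so that the error in (17) is at most $c$ for every $a$. Summing over $N$ periods and using Lemmas 6 and 5(b), we get
$$I(X_{[M]};Z^{NT_0})\ge C^*NT_0+cN-o(N).$$
By Lemma 6, the sum-rate capacity is at least $C^*+c/T_0$. ∎

### H. Proof of Theorem 5

The right side of (6) is Lipschitz in $V_w$, so the solution exists and is unique.

**Converse.** Let $S_t$ indicate that the detector is armed and has not yet fired. It is a function of earlier counts, so (2) applies. At local time $t$ within a gate, $\mathbb P(S_t=1\mid X_{[M]})=\exp(-\int_0^t\Lambda)$. This is (5) with a deterministic set, so (10) holds with deterministic duty cycles $\mu(t)$.

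Within a gate, $s(0)=1$ and $s'=-n=-s\lambda(\mu(t))$ almost everywhere. By (6),
$$-\frac d{dt}\big[s(t)V_w(T_g-t)\big]=s(t)\big[\lambda(\mu(t))V_w(T_g-t)+V_w'(T_g-t)\big]\ge s(t)J_w(\mu(t)). \tag{20}$$
Hence $\int_0^{T_g}sJ_w\,dt\le V_w(T_g)$ in every gate. Fano's inequality gives $w\cdot R\le V_w(T_g)/T_s$.

**Achievability.** Choose a step function $\mu(t)$ that attains, within $\varepsilon$, the maximum in (6) at time $T_g-t$. With $s(t)=\exp(-\int_0^t\lambda(\mu(v))\,dv)$, the identity in (20) gives $\int_0^{T_g}sJ_w\,dt\ge V_w(T_g)-\varepsilon T_g$.

The channel is memoryless from gate to gate, and one gate is the setting of Lemma 7 with $a=0$ and a constant dead time longer than $T_g$. By that lemma and the coding theorem for memoryless MACs, successive decoding approaches the weighted rate $T_s^{-1}\int_0^{T_g}sJ_w\,dt$. The capacity region is closed, convex and downward closed, so these weighted maxima determine it. ∎

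## Appendix B: Auxiliary Lemmas

**Lemma 4.** (a) Let $X_m\in[0,A_m]$ be independent with means $A_m\mu_m$, and let $\Lambda=\Lambda_0+\sum_mX_m$. Then
$$\mathbb E\phi(\Lambda)-\mathbb E\phi(\mathbb E[\Lambda\mid X_{U^c}])\le I_U(\mu).$$

(b) Identity (4) holds.

*Proof.* For a bounded random variable $X\ge0$, let $g(x)=\mathbb E\phi(x+X)-\phi(x+\mathbb EX)$ for $x\ge0$. Jensen's inequality, applied to $\phi$, $\ln$ and $x\mapsto 1/x$, shows that $g\ge0$, $g'\le0$ and $g''\ge0$ for $x>0$.

(a) Take $X=\sum_{m\in U}X_m$. The left side equals $\mathbb Eg(\Lambda_0+\sum_{m\notin U}X_m)$. Replace the inputs one at a time by $\{0,A_m\}$-valued variables with the same means. No replacement decreases the expression, by convexity of $\phi$ when $m\in U$ and of $g$ when $m\notin U$.

(b) For $j\notin U$, take $X=X_j$. For OOK inputs,
$$I_{U\cup\{j\}}-I_U=\mathbb E\,g\Big(\Lambda_0+\sum_{m\in U}A_m\mu_m+\sum_{m\notin U\cup\{j\}}X_m\Big).$$
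This is nonnegative, and by Jensen's inequality it is nonincreasing in $U$. So $U\mapsto I_U$ is nondecreasing and submodular, with $I_\varnothing=0$. For such a function, the point $R_j=I_{[j]}-I_{[j-1]}$ satisfies all constraints $R_U\le I_U$ and maximizes $w\cdot R$ under them, with value $J_w$ [18]. Thus $\max_{\mathcal R_\tau}w\cdot R=c_w$. Since $\mathcal R_\tau$ is compact, convex and downward closed, (4) follows. ∎

**Lemma 5.** For any inputs to the free-running detector, the following hold.

(a) $1-s(t)=\int_0^t\bar F(t-v)\,n(v)\,dv$.

(b) For every interval $K$,
$$\Big|\int_K(s+\tau n)\,dt-|K|\Big|\le\bar\Lambda\int_0^{|K|}\!\!\int_x^\infty\bar F(v)\,dv\,dx,$$
and the right side is $o(|K|)$ as $|K|\to\infty$.

(c) An interval of length $\ell$ contains at most $\bar\Lambda\ell$ recoveries on average. With probability at most $\bar\Lambda\ell F(\ell)$, it contains both a count and the ensuing recovery.

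(d) $s(t)\ge s_0$ for a constant $s_0>0$ that depends only on $F$ and $\bar\Lambda$.

*Proof.* Counts have mean density $n\le\bar\Lambda$, and each starts a fresh dead time. This gives (c). It also gives (a), because dead periods are disjoint.

For (b), let $K=[t_1,t_2]$ and integrate (a):
$$|K|-\int_K(s+\tau n)\,dt=\int_0^{t_1}n(v)\int_{t_1-v}^{t_2-v}\bar F(x)\,dx\,dv-\int_{t_1}^{t_2}n(v)\int_{t_2-v}^\infty\bar F(x)\,dx\,dv .$$
Each term on the right lies between zero and the stated bound. That bound is $o(|K|)$ because $\bar F$ is integrable.

For (d), fix the waveforms and choose $x_0$ with $\bar\Lambda\int_{x_0}^\infty\bar F\le1/2$. With probability at least $1/2$, no dead period that began by time $t-x_0$ is still running at $t$. Independently, with probability at least $e^{-\bar\Lambda x_0}$, no photon arrives in $(t-x_0,t]$. If both events occur, then $S_t=1$. ∎

**Lemma 6.** Let the users be independent, and let each input be i.i.d. over periods of length $T_0$, with finitely many waveforms per period. Then $I(X_U;Z^{NT_0}\mid X_{U^c})$ is the sum of the $N$ one-period informations, each conditioned on the residual dead time at the start of its period. The limits
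$$\mathcal I_U=\lim_{N\to\infty}\frac{I(X_U;Z^{NT_0}\mid X_{U^c})}{NT_0}$$
exist, and $\mathcal C_F$ contains every $R\ge0$ with $R_U\le\mathcal I_U$ for all $U$. In particular, the sum-rate capacity is at least $\mathcal I_{[M]}$.

*Proof.* The likelihood (1) and the input law both factor over periods. So the information density $\imath_U=\ln[p(Z\mid X_{[M]})/p(Z\mid X_{U^c})]$ is a sum of terms $\imath_{U,k}$, each a function of the inputs and record of period $k$. Given the past and the residual dead time, $\imath_{U,k}$ is the information density of the one-period channel. This proves the first claim.

Each $\imath_{U,k}$ is at most $\ln(1/p_{\min})$, where $p_{\min}$ is the least probability of a one-period input tuple. Its conditional mean is nonnegative. Hence its conditional mean absolute value is at most $2\ln(1/p_{\min})$.

The period boundaries at which the detector is live are regeneration times. By Lemma 5(d) and the elementary renewal theorem, the cycles between them have finite mean length. The sum of $|\imath_{U,k}|$ over a cycle is therefore integrable. By the renewal reward theorem [19, Sec. 3.6], $\imath_U/(NT_0)$ converges almost surely to a constant $\mathcal I_U$, and its mean converges to the same constant.

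Now use random codebooks and threshold decoding, as in [20]. Accept a message tuple if $\imath_U>NT_0(R_U+\varepsilon)$ for every nonempty set $U$ of users with positive rates. If $R_U+\varepsilon<\mathcal I_U$ for these sets, the transmitted tuple is accepted with probability tending to one. A tuple that is wrong exactly on $U$ is accepted with probability at most $e^{-NT_0(R_U+\varepsilon)}$. The union bound and the closedness of $\mathcal C_F$ give the inclusion.

Finally, $U\mapsto\mathcal I_U$ is nondecreasing and submodular because the inputs are independent. So some admissible $R$ has sum $\mathcal I_{[M]}$ [18]. ∎

**Lemma 7.** Fix a piecewise continuous function $\mu:[0,T_0]\to[0,1]^M$, and divide $[0,T_0]$ into slots of length $\delta$. In the slot starting at $t_j$, let user $m$ send $A_m$ with probability $\mu_m(t_j)$ and $0$ otherwise, independently over users and slots. Let the detector first become live at time $a\ge0$. As $\delta\to0$, the following hold uniformly in $a$.

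(a) The law of $Z^{T_0}$ converges in total variation to its law under the deterministic intensity $\lambda(\mu(t))$.

(b) $\int_0^{T_0}|n(t)-s(t)\lambda(\mu(t))|\,dt\to0$.

(c) $I(X_U;Z^{T_0}\mid X_{U^c})-\int_0^{T_0}s(t)I_U(\mu(t))\,dt\to0$.

*Proof.* In each slot, the arrival process is within $O(\delta^2)$, in total variation, of a Poisson process with intensity $\lambda(\mu(t_j))$. The slots are independent, and these step intensities converge to $\lambda(\mu(t))$ in $L^1$. So the arrival processes converge in total variation, and (a) follows by data processing.

For $t$ in the slot starting at $t_j$, let $E_t$ be the event that the detector is live throughout $[t_j,t]$. If $S_t=1$ and $E_t$ fails, there is a recovery in $(t_j,t]$. Hence
$$\int_0^{T_0}\mathbb P(S_t=1,\,E_t^c)\,dt\le\delta(1+\bar\Lambda T_0).$$
On $E_t$, by (1), the conditional law of the current symbols is their prior weighted by $e^{-(t-t_j)\Lambda(t)}$. This is a product law with duty cycles $\mu'=\mu(t_j)+O(\delta)$. Therefore
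$$\mathbb E[\mathbf 1_{E_t}\Lambda(t)]=\mathbb P(E_t)\lambda(\mu'),\qquad\mathbb E\big[\mathbf 1_{E_t}\big(\phi(\Lambda(t))-\phi(\hat\Lambda(t))\big)\big]=\mathbb P(E_t)I_U(\mu').$$
The integrands are bounded, and $\lambda$ and $I_U$ are uniformly continuous. Together with (2), this proves (b) and (c). ∎
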